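\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{A Coupling Proof of Uniform Approximation\\ for Randomized Hadamard Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Hadamard Transforms (RHTs) are fast substitutes for dense Gaussian matrices. Cherapanamjeri and Nelson proved that the average of a $1$-Lipschitz function over the outputs of $m$ independent RHTs with Gaussian diagonals is within $\eps$ of its expectation, for all inputs in the unit ball at once and with probability $1-\delta$, when $m\geq C\eps^{-2}\log^5(d/\eps)\log(1/\delta)$. Their proof splits the input into dyadic scales and runs an induction over nets of vectors and translates of the function. We give a short, self-contained proof that replaces all of this with one explicit coupling. It uses no concentration inequality, and its main tools are summation by parts and a one-dimensional transport inequality that follows from $\log x\leq x-1$. It needs only $m=O(\eps^{-2}\log(d/(\eps\delta)))$. A standard additional step gives the optimal order $\eps^{-2}\log(d/\delta)$.
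\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms begin by multiplying their input by a Gaussian matrix, and this step often dominates their running time. A common remedy, both in dimensionality reduction \cite{AC09} and in kernel approximation \cite{LSS13}, is to build the matrix from Randomized Hadamard Transforms (RHTs). For $d$ a power of two, let $H\in\{\pm1\}^{d\times d}$ be the Walsh--Hadamard matrix, so that $H^\top H=dI$. Let $D^1,\dots,D^m$ be diagonal matrices whose diagonal entries are independent standard normal variables. We study the map
\begin{equation}
  z\longmapsto (HD^1z,\dots,HD^mz)\in\R^{md}, \tag{RHT}
\end{equation}
which can be evaluated in time $O(md\log d)$.

Each of the $md$ outputs has law $\mc{N}(0,\norm{z}^2)$, but outputs in the same block can be strongly dependent. Cherapanamjeri and Nelson \cite[Theorem~1.1]{CN22} showed that Lipschitz averages of the outputs nevertheless concentrate uniformly in $z$, with only polylogarithmically many blocks. From this they derived uniform guarantees for structured random features and fast data structures for adaptive distance estimation. Our purpose is to give a simpler proof of their theorem. It comes out in the following stronger form.

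\begin{theorem}
\label{thm:main}
Let $\eps,\delta\in(0,1/2)$ and let $f:\R\to\R$ be $1$-Lipschitz. With probability at least $1-\delta$,
\begin{equation}
\label{eq:goal}
  \sup_{\norm{z}\leq1}\ \abs*{\frac{1}{md}\sum_{j=1}^m\sum_{k=1}^d f\big((HD^jz)_k\big)-\E_{Z\sim\mc{N}(0,\norm{z}^2)}[f(Z)]}\leq\eps,
\end{equation}
provided that $m\geq 8\eps^{-2}\big(8\log(6d/\eps)+\log(2/\delta)\big)$.
\end{theorem}

Three remarks are in order. First, $\log(d/\eps)$ and $\log(1/\delta)$ both exceed $\log2$. The hypothesis $m\geq C\eps^{-2}\log^5(d/\eps)\log(1/\delta)$ of \cite{CN22} therefore implies ours for a suitable absolute constant $C$, and their theorem is recovered over its whole range. Second, the only properties of $H$ that we use are $H^\top H=dI$ and $H_{k,i}^2=1$. Third, the complete proof consists of Section~\ref{sec:proof} and the few lines of Lemma~\ref{lem:transport}. Appendix~\ref{sec:optimality}, which removes the remaining $\log(1/\eps)$ and gives a matching lower bound, is a supplement.

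\subsection{Earlier Work}

The closest work is \cite{CN22}, which contains the only earlier proof of \eqref{eq:goal} that we know. We take from it the Lipschitz estimate \eqref{eq:lip} below, and the idea of exposing the Gaussian variables in an order that depends on the input. Recent analyses of RHTs for quantization, such as \cite{BKM26,KN26}, treat compositions of transforms applied to inputs that are fixed in advance.

Our tools are classical. Proving concentration by conditioning on a set and then coupling is Marton's method \cite{Mar86,Mar96}. The Gaussian transport inequality is due to Talagrand \cite{Tal96}, as is its use one coordinate at a time through the conditional quantile maps of Rosenblatt and Knothe \cite{Ros52,Kno57}. Backhoff, Beiglb\"ock, Lin and Zalashko \cite{BBLZ17} point out that Talagrand's coupling is causal, and this is the property we exploit. Paying for a data-dependent choice by the information it carries is familiar from adaptive data analysis \cite{RZ16} and from information-theoretic bounds on Gaussian suprema \cite{Liu26}. Our contribution is to interleave the description of a worst-case input with the Gaussian variables, largest coordinate first. We show that the resulting coupling has logarithmic cost and makes each output exactly Gaussian.

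\paragraph{Organization:} Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Appendix~\ref{sec:optimality} determines the optimal number of blocks, and Appendix~\ref{sec:misc} proves the one-dimensional transport inequality.

\paragraph{Notation:} We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $D_z$ for the diagonal matrix with diagonal $z$. The standard Gaussian measure in any dimension is $\gamma$. On $\R$ it has density $\phi$ and distribution function $\Phi$. The letter $\xi$ denotes a standard normal variable independent of everything else. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

\section{Proof Overview}
\label{sec:overview}

Collect the randomness in the $d\times m$ matrix $G$ with $G_{i,j}=D^j_{i,i}$. The outputs for an input $z$ are then the entries of $HD_zG$. For fixed $z$, Gaussian concentration bounds the probability of an error larger than $\eps$ by $2\exp(-m\eps^2/(2\norm{z}_\infty^2))$. This is enough for a union bound over flat vectors, and also over very sparse ones. It fails for vectors that mix large and small coordinates, since these are numerous and have weak tail bounds.

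The solution in \cite{CN22} is to split $z$ into $O(\log(d/\eps))$ nearly flat pieces and add them one at a time. A conditional concentration bound is proved on a net for each admissible pair of supports, and is extended off the net with a spectral norm estimate. Each new piece shifts the argument of $f$. The induction must therefore carry a net of translates of $f$ over a shrinking range and control the shifts that leave this range.

\subsection{Our Approach}

We condition on the event that the theorem fails and select a single bad input $z$, which now depends on $G$. We then look for a matrix $G'$ such that $D_zG'$ is close to $D_zG$ and each entry of $HD_zG'$ has the correct Gaussian law. Individual entries are enough, because we only take the expectation of an average. If the failure event is not very rare, the two matrices will be too close for $z$ to be bad.

To build $G'$, round $z$ to a grid and reveal its norm. Then reveal its largest coordinate, the matching row of $G$, its second largest coordinate, the matching row, and so on. As each entry of $G$ appears, map it to a standard normal variable using its conditional quantile. Two observations finish the proof.

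First, each coefficient is known before the Gaussian that it multiplies, and the total variance is known from the start. A sum of this kind is exactly Gaussian, however its coefficients are chosen.

Second, each coordinate of $z$ is described by $L=O(\log(d/\eps))$ bits. Apart from the effect of the conditioning, the first $t$ rows can therefore be biased by only about $tL$ in relative entropy, and the transport inequality turns entropy into squared displacement. The displacement of row $i$ enters $\norm{D_z(G-G')}_F^2$ with weight $z_i^2$. These weights decrease in the order of exposure, so summation by parts bounds the total by $O(\norm{z}^2L)$. This step handles all scales at once.

\section{Proof of Uniform Lipschitz Concentration}
\label{sec:proof}

For $X\in\R^{d\times m}$ and $r\geq0$, define
\[
  F(X)\coloneqq\frac{1}{md}\sum_{k,j}f\big((HX)_{k,j}\big),\qquad \mu(r)\coloneqq\E f(r\xi).
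\]
With $G_{i,j}=D^j_{i,i}$, the error in \eqref{eq:goal} is $F(D_zG)-\mu(\norm{z})$. The function $\mu$ is $1$-Lipschitz, and Cauchy--Schwarz gives
\begin{equation}
\label{eq:lip}
  \abs{F(X)-F(X')}\leq\frac{\norm{H(X-X')}_F}{\sqrt{md}}=\frac{\norm{X-X'}_F}{\sqrt m}.
\end{equation}

\paragraph{The coupling.} Let $M\geq1$ and let $n$ be a positive integer. Consider a random matrix $G\in\R^{d\times m}$ and a random vector $w$, which may depend on $G$ in any way, such that
\begin{equation}
\label{eq:setting}
  \mathrm{Law}(G)\leq M\gamma,\qquad w\in\tfrac1n\Z^d,\qquad \norm{w}_\infty\leq1,\qquad\norm{w}^2\leq2.
\end{equation}
Sort the coordinates so that $\abs{w_{\pi(1)}}\geq\dots\geq\abs{w_{\pi(d)}}$, breaking ties by index, and put
\[
  v_s\coloneqq w_{\pi(s)},\qquad A_s\coloneqq\big(\pi(s),\,v_s,\,\norm{w}^2\big),\qquad Y_{s,j}\coloneqq G_{\pi(s),j}.
\]
Each \emph{label} $A_s$ takes at most $d(2n+1)(2n^2+1)\leq K\coloneqq9dn^3$ values. We reveal these variables in $d$ rounds, in the order
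\[
  A_1,Y_{1,1},\dots,Y_{1,m};\quad A_2,Y_{2,1},\dots,Y_{2,m};\quad\dots;\quad A_d,Y_{d,1},\dots,Y_{d,m}.
\]
The \emph{past} of a variable means everything before it in this list. If fixed labels $a_1,\dots,a_t$ name distinct rows $i_1,\dots,i_t$, then for every Borel set $B\subseteq\R^{t\times m}$,
\[
  \P\{A_{\leq t}=a_{\leq t},\ Y_{\leq t}\in B\}\leq\P\{(G_{i_s,j})_{s\leq t,\,j\leq m}\in B\}\leq M\gamma(B).
\]
Labels that repeat a row never occur. So the first $t$ rounds have a joint density bounded by $M$, with respect to counting measure for the labels and $\gamma$ for the entries.

Let $p_s$ be the conditional probability of the observed value of $A_s$ given its past. Let $q_{s,j}$ be the conditional density of $Y_{s,j}$ given its past, taken with respect to $\gamma$ and evaluated at the observed value. These random variables are almost surely positive, and the joint density is their product. Hence, almost surely,
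\begin{equation}
\label{eq:prefix}
  \sum_{s\leq t}\Big(\log p_s+\sum_{j}\log q_{s,j}\Big)\leq\log M\qquad\text{for }t=1,\dots,d.
\end{equation}
Finally, let $Q_{s,j}$ be the conditional distribution function of $Y_{s,j}$ given its past, and define $G'$ by
\[
  G'_{\pi(s),j}\coloneqq Y'_{s,j}\coloneqq\Phi^{-1}\big(Q_{s,j}(Y_{s,j})\big).
\]
The variable $Y'_{s,j}$ is determined by $Y_{s,j}$ and its past. Given that past, it is standard normal, because $Q_{s,j}$ is continuous. In particular $\E\norm{G'}_F^2=md$.

Our first claim is that the coupled matrix has no bias.

\begin{claim}
\label{clm:exact}
Every entry of $HD_wG'$ has the law of $\norm{w}\xi$. Consequently, $\E F(D_wG')=\E\mu(\norm{w})$.
\end{claim}

\begin{proof}
Fix an entry $(k,j)$ and $\theta\in\R$. For $0\leq t\leq d$, set
\[
  W_t\coloneqq\sum_{s\leq t}H_{k,\pi(s)}v_sY'_{s,j},\qquad
  N_t\coloneqq\exp\Big(\mathrm{i}\theta W_t-\frac{\theta^2}{2}\Big(\norm{w}^2-\sum_{s\leq t}v_s^2\Big)\Big).
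\]
The entry in question is $W_d$, and $\abs{N_t}\leq1$. The past of $Y_{t,j}$ determines $N_{t-1}$, $\pi(t)$ and $v_t$. Given this past, $W_t-W_{t-1}$ has law $\mc{N}(0,v_t^2)$, since $H_{k,\pi(t)}=\pm1$. Thus $\E N_t=\E N_{t-1}$, and
\[
  \E e^{\mathrm{i}\theta W_d}=\E N_d=\E N_0=\E e^{-\theta^2\norm{w}^2/2}=\E e^{\mathrm{i}\theta\norm{w}\xi}.\qedhere
\]
\end{proof}

Our second claim is that the coupling is cheap.

\begin{claim}
\label{clm:cost}
We have $\E\norm{D_w(G-G')}_F^2\leq2\log M+4\log(dK)$.
\end{claim}

\begin{proof}
Lemma~\ref{lem:transport} says that if $Y$ has density $q$ with respect to $\gamma$, then its quantile transform $Y'$ satisfies $\E(Y-Y')^2\leq2\,\E\log q(Y)$. Apply it to each $Y_{s,j}$ conditionally on its past, which determines $v_s$. This gives\footnote{The second moments are finite because $\E\norm{G}_F^2\leq Mmd$. The negative part of $\log q_{s,j}$ is integrable because $\E[1/q_{s,j}]\leq1$, so the expectations may be summed.}
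\[
  \E\norm{D_w(G-G')}_F^2=\E\sum_{s,j}v_s^2(Y_{s,j}-Y'_{s,j})^2\leq2\,\E\sum_{s,j}v_s^2\log q_{s,j}.
\]
Now multiply \eqref{eq:prefix} by $v_t^2-v_{t+1}^2\geq0$, where $v_{d+1}\coloneqq0$, and sum over $t$. Since $v_1^2\leq1$ and $\sum_sv_s^2\leq2$, we get
\[
  \sum_{s,j}v_s^2\log q_{s,j}\leq v_1^2\log M+\sum_sv_s^2\log\frac1{p_s}\leq\log M+2\log\sum_s\frac1{p_s}.
\]
Given the past of $A_s$, the expectation of $1/p_s$ is the number of labels with positive conditional probability, which is at most $K$. Jensen's inequality then gives $\E\log\sum_s1/p_s\leq\log(dK)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta$ be the probability, for standard Gaussian $G$, that some $z$ in the unit ball satisfies $F(D_zG)-\mu(\norm{z})>\eps$. It suffices to show that
\begin{equation}
\label{eq:beta}
  \beta\leq(6d/\eps)^8e^{-m\eps^2/8}.
\end{equation}
Indeed, the right side is at most $\delta/2$, and the same bound applies to $-f$.

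Assume $\beta>0$ and condition on this event for the rest of the proof. Then $\mathrm{Law}(G)\leq M\gamma$ with $M=1/\beta$. By continuity some rational point of the unit ball is a witness; let $z$ be the first one in a fixed enumeration. Put $n\coloneqq\lceil4\sqrt d/\eps\rceil$, and obtain $w$ by rounding each coordinate of $z$ away from zero to a multiple of $1/n$. Then $\abs{z_i}\leq\abs{w_i}\leq1$ and $\norm{w-z}\leq\sqrt d/n\leq\eps/4$, so \eqref{eq:setting} holds. Let $G'$ be the coupled matrix. Since $D_zG-D_wG'=D_z(G-G')+D_{z-w}G'$,
\[
  \norm{D_zG-D_wG'}_F\leq\norm{D_w(G-G')}_F+\norm{G'}_F/n.
\]
Using Claim~\ref{clm:exact}, and then \eqref{eq:lip} and Claim~\ref{clm:cost}, we obtain
\begin{align*}
  \eps\leq\E\big[F(D_zG)-\mu(\norm{z})\big]
  &=\E\big[F(D_zG)-F(D_wG')\big]+\E\big[\mu(\norm{w})-\mu(\norm{z})\big]\\
  &\leq\sqrt{\frac{2\log(1/\beta)+4\log(dK)}{m}}+\frac\eps4+\frac\eps4.
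\end{align*}
This rearranges to $\beta\leq(dK)^2e^{-m\eps^2/8}$. As $n\leq5\sqrt d/\eps$, we have $dK=9d^2n^3\leq(6d/\eps)^4$, which proves \eqref{eq:beta}.
\end{proof}

\appendix

\section{Optimality of Theorem~\ref{thm:main}}
\label{sec:optimality}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}. The term $\log(1/\eps)$ in that theorem comes from the mesh of the grid. We remove it by using a coarser grid together with three textbook facts. Write $\norm{U}_{\psi_2}\coloneqq\inf\{u>0:\E e^{U^2/u^2}\leq2\}$.
\begin{enumerate}
\item[(i)] The average of $m$ independent copies of $U-\E U$ has $\psi_2$-norm at most $C\norm{U}_{\psi_2}/\sqrt m$ \cite[Proposition~2.6.1 and Lemma~2.6.8]{Ver18}.
\item[(ii)] Suppose a process with continuous paths on the unit ball of $\R^d$ satisfies $\norm{X_z-X_{z'}}_{\psi_2}\leq L\norm{z-z'}$. Then for $0<\eta\leq1$, Dudley's inequality \cite[Corollary~2.2.8]{VW96} and the volume bound on packing numbers give
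\[
  \E\sup_{\norm{z-z'}\leq\eta}\abs{X_z-X_{z'}}\leq CL\int_0^\eta\sqrt{d\log(3/r)}\,dr.
\]
\item[(iii)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$ \cite[Theorem~5.6]{BLM13}.
\end{enumerate}

\begin{theorem}
\label{thm:sharp}
The conclusion of Theorem~\ref{thm:main} holds whenever $m\geq C\eps^{-2}\log(d/\delta)$.
\end{theorem}

\begin{proof}
Let $G$ be standard Gaussian and put $X_z\coloneqq F(D_zG)-\mu(\norm{z})$. Take $n=d^2$, let $T$ be the set of points of $\frac1n\Z^d$ in the unit ball, and let $w$ maximize $X$ over $T$. Claims~\ref{clm:exact} and~\ref{clm:cost} with $M=1$, together with \eqref{eq:lip}, give
\[
  \E\max_{z\in T}X_z=\E\big[F(D_wG)-F(D_wG')\big]\leq2\sqrt{\log(9d^8)/m}.
\]
For $z\neq z'$, the increment $X_z-X_{z'}$ is the average of $m$ independent copies of $U-\E U$, where
\[
  U\coloneqq\frac1d\sum_k\Big(f\big((HD^1z)_k\big)-f\big((HD^1z')_k\big)\Big),\qquad\abs{U}\leq\norm{D^1(z-z')}.
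\]
By convexity, $\E\exp\big(U^2/(4\norm{z-z'}^2)\big)\leq\E e^{\xi^2/4}=\sqrt2$. So (i) allows us to use (ii) with $L=C/\sqrt m$. Rounding toward zero moves any point of the ball to a point of $T$ within distance $\eta=1/d$. For this $\eta$, the integral in (ii) is at most $\int_0^{1/d}\sqrt{3d/r}\,dr=2\sqrt3$. Therefore
\[
  \E\sup_{\norm{z}\leq1}X_z\leq C\sqrt{\log(2d)/m}.
\]
By \eqref{eq:lip}, the supremum is an $m^{-1/2}$-Lipschitz function of $G$. By (iii), it exceeds its mean by $\sqrt{2\log(2/\delta)/m}$ with probability at most $\delta/2$. Repeating the argument for $-f$ completes the proof.
\end{proof}

For the lower bound we test on basis vectors, following \cite[Theorem~A.1]{CN22}. That argument uses $f(x)=x$, which detects only $e_1$ because the other columns of $H$ sum to zero. We use $f(x)=\abs{x}$ to obtain the dependence on $d$.

\begin{theorem}
\label{thm:lower}
Let $\eps,\delta\in(0,1/2)$ with $d/\delta\geq C$. If \eqref{eq:goal} holds for $f(x)=\abs{x}$ with probability at least $1-\delta$, then $m\geq c\,\eps^{-2}\log(d/\delta)$.
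\end{theorem}

\begin{proof}
The variables $V_i\coloneqq F(D_{e_i}G)=\frac1m\sum_j\abs{G_{i,j}}$ are independent and identically distributed, with mean $a=\sqrt{2/\pi}$. Let $p\coloneqq\P\{V_1>a+\eps\}$. The hypothesis gives $(1-p)^d\geq1-\delta$, and so $p\leq2\delta/d$.

The probability $\P\{V_1\geq a\}$ is positive for each $m$ and tends to $1/2$ by the central limit theorem. It is therefore at least an absolute constant $c_0>0$. Multiply the first row of $G$ by $\sigma=1+2\eps$. Since $\sigma a>a+\eps$, the event $\{V_1>a+\eps\}$ has probability at least $c_0$ under the new law. The relative entropy of the new law with respect to the old is $m\big((\sigma^2-1)/2-\log\sigma\big)\leq4m\eps^2$. The data processing inequality, applied to the indicator of this event, gives
\[
  4m\eps^2\geq c_0\log(1/p)-\log2\geq c_0\log\big(d/(2\delta)\big)-\log2.
\]
This proves the theorem once $d/\delta$ exceeds a large enough absolute constant.
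\end{proof}

\section{A Supporting Lemma}
\label{sec:misc}

The following is the one-dimensional case of Talagrand's transport inequality \cite{Tal96}. We include a version of his proof that needs no regularity of the density.

\begin{lemma}
\label{lem:transport}
Let $Y$ be a real random variable with $\E Y^2<\infty$, density $q$ with respect to $\gamma$, and distribution function $Q$. Then the standard normal variable $Y'\coloneqq\Phi^{-1}(Q(Y))$ satisfies
\[
  \E(Y-Y')^2\leq2\,\E\log q(Y).
\]
\end{lemma}

\begin{proof}
Let $S\coloneqq\Phi^{-1}\circ Q$, and set $\phi(\pm\infty)=0$. The event $\{Y'>S(y)\}$ is contained in $\{Y>y\}$, and both have probability $1-Q(y)$. Hence $\E[Y'\mathbf{1}\{Y>y\}]=\phi(S(y))$. Since $Y=\int_\R(\mathbf{1}\{Y>y\}-\mathbf{1}\{0>y\})\,dy$ and $\E Y'=0$, Fubini's theorem gives
\[
  \E[YY']=\int_\R\phi(S(y))\,dy\geq\E R,\qquad\text{where }R\coloneqq\frac{\phi(Y')}{q(Y)\phi(Y)}.
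\]
Using $\log R\leq R-1$ and $\E(Y')^2=1$, we conclude that
\[
  \E\log q(Y)=\E\Big[\frac{Y^2-(Y')^2}{2}-\log R\Big]\geq\frac{\E Y^2-1}{2}+1-\E[YY']=\frac12\,\E(Y-Y')^2.\qedhere
\]
\end{proof}

\end{document}
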